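# Data driven estimation of the entire spectrum of a weighted Laplace-Beltrami operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Laplacians are mostly used through their spectrum, but the known guarantees either concern a fixed eigenvalue or deteriorate with its index. We determine how well *all* the eigenvalues of the limit operator can be estimated at once, in relative error, from $n$ points with a density of smoothness $s\ge2$ on an unknown manifold of dimension $d\ge2$. The minimax rate is $(\log n/n)^{s/(2s+d-1)}$, which is the rate of sup-norm density estimation in one dimension less. The same rate is minimax, on every manifold, for the Green operator in operator norm, uniformly in the frequency. No spectral gap is assumed. Both rates are attained without knowing $s$, by one bandwidth that is selected by Lepski's method and satisfies an oracle inequality.

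## 1 Introduction

The eigenvalues and eigenfunctions of Laplace-Beltrami operators describe a manifold at every scale, and they underlie methods such as Laplacian eigenmaps [BN03]. For a sample with density $p$, graph Laplacians converge to operators of the form
$$L_pu=-p^{-\alpha}\operatorname{div}(p^{\beta}\nabla u).$$
The unnormalized graph Laplacian corresponds to $(\alpha,\beta)=(1,2)$, and nearest neighbor graphs correspond to $(1,1-2/d)$ [CG22].

The bottom of the spectrum is now well studied. Graph Laplacians estimate a given eigenpair at the rate $n^{-2/(d+4)}$ up to logarithms [GLV25], and first-order expansions appear in [BP26]. For a known manifold and $\alpha=\beta$, the minimax rate for a fixed, isolated eigenvalue is $n^{-4s/(4s+d)}+n^{-1/2}$ [CD25].

Much less is known when the index grows. The relative error bounds of [GGHS20] increase with the eigenvalue and are informative only below $h^{-2}$, where $h$ is the bandwidth. In that range, Divol [Div26] bounds the relative stochastic error by $(nh^d)^{-1/2}$ under a relative gap condition. For the whole spectrum, the best bound we know of combines the min-max principle with sup-norm density estimation [Sto82]. It has the same stochastic term up to a logarithm, and gives the rate $(\log n/n)^{s/(2s+d)}$.

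All these procedures need a bandwidth. Chazal, Giulini and Michel [CGM16] selected it by Lepski's method, in the form given in [LM16], when the operator is applied to one given function. They left open the cases of operator norms and of the spectrum. This paper treats both, for an estimator built from a kernel degree function and a reconstructed manifold. We prove an oracle inequality (Theorem 3.1) whose stochastic term is
$$V(h)=\sqrt{\frac{\log n}{nh^{d-1}}}.$$
It yields the rate $(\log n/n)^{s/(2s+d-1)}$ (Theorem 3.3). When $\alpha\ne\beta$ this rate cannot be improved, even in the logarithm (Theorem 3.4). The entire spectrum is thus polynomially easier to estimate than the coefficients of the operator.

The reason is that an eigenfunction puts at most $O(h)$ of its mass in a ball of radius $h$ [Sog16]. It therefore averages the sampling noise over at least of order $1/h$ cells. Such square-root cancellation is known for random Schrödinger operators [Bou02, CMS26], where matrix concentration has also been used [BDH25]. Here the noise enters the principal part, it may far exceed the spacing of the eigenvalues, and each eigenvalue must be matched with the one of the same index. We handle this with a bound relative to $|L-\lambda|$. A blockwise matrix inequality is needed to avoid losing a logarithm.

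Section 2 defines the procedure and Section 3 states the results. Section 4 reduces the oracle inequality to three propositions, which are proved in the appendix. Section 5 constructs the least favourable densities, and Section 6 discusses what remains open.

## 2 Lepski's procedure for estimating the spectrum

Fix integers $m>d\ge2$ and $\bar s\ge2$, real numbers $\alpha,\beta$, and $A\ge1$. Put $\bar r=\bar s+d+3$. Let $\mathcal M$ be the set of smooth, closed, connected $d$-dimensional submanifolds $M\subset\mathbb R^m$ such that:

- the volume $\mu(M)$ is at most $A$ and the reach is at least $2/A$;
- on the $1/A$-neighborhood of $M$, the nearest point projection $\pi_M$ has derivatives of orders $1,\dots,\bar r$ bounded by $A$.

For $s\in[2,\bar s]$, let $\mathcal P_s$ be the set of distributions with a density $p\ge1/A$ on some $M\in\mathcal M$, where $p$ extends to $\mathbb R^m$ with $C^2$ and $C^s$ norms at most $A$. These are Hölder norms, and for an integer $s$, $C^s$ means $C^{s-1,1}$. We observe an i.i.d. sample $X_1,\dots,X_n$ from $P\in\mathcal P_2$.

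The constants $c,C$ depend only on $m,d,\bar s,\alpha,\beta,A$ and the kernel below. We always assume that $n$ exceeds such a constant.

For a positive function $q$ on $M$, the operator $L_q$ is defined by the bilinear forms
$$\mathcal E_q(u,v)=\int q^\beta\,\nabla u\cdot\nabla v\,d\mu,\qquad \mathcal N_q(u,v)=\int q^\alpha uv\,d\mu .$$
Let $0=\lambda_0(q)<\lambda_1(q)\le\cdots$ be its eigenvalues, with real $\mathcal N_q$-orthonormal eigenfunctions $u_k$. The Green operator $G_q(z)$ on $L^2(\mu)$ has kernel $\sum_ku_k(x)u_k(y)/(\lambda_k-z)$. Equivalently,
$$(\mathcal E_q-z\mathcal N_q)(G_q(z)f,v)=\int fv\,d\mu\quad\text{for all }v\in H^1(M).$$
We let $z$ run over the parabola $\{(t+i)^2:t\in\mathbb R\}$, which surrounds the spectrum.

Write $\theta_q=((\lambda_k(q))_{k\ge1},(G_q(z))_z)$. The target is $\theta_p$, and the two losses are
$$\ell_{\rm sp}(\theta,\theta')=\sup_{k\ge1}\Big|\log\frac{\lambda_k}{\lambda_k'}\Big|,\qquad \ell_{\rm op}(\theta,\theta')=\sup_z\|G(z)-G'(z)\|_{L^2\to L^2}.$$
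The second loss also involves the eigenfunctions. By Cauchy's formula it controls, for example, the heat kernel at a fixed time in operator norm. Below, $\ell$ stands for $\ell_{\rm sp}$, $\ell_{\rm op}$ or their sum.

### 2.1 Lepski's procedure

Let $K$ be a smooth radial function supported in the unit ball, with $\int_{\mathbb R^d}K=1$ and $\int_{\mathbb R^d}|v|^jK(v)\,dv=0$ for $1\le j\le\bar s$. With $K_h=h^{-d}K(\cdot/h)$, set
$$\hat p_h(y)=\frac1n\sum_iK_h(y-X_i),\qquad p_h=\mathbb E\hat p_h .$$
The bandwidth ranges over
$$\mathcal H=\{e^{-j}:j\in\mathbb N\}\cap\big[(\log n/n)^{1/(d+1)},\,1/\log n\big].$$
On this grid $V(h)\le h$.

Fix a sequence that is dense in $\mathcal M$ for the Hausdorff distance. Let $\hat M$ be its first term that passes within $n^{-\bar r}$ of every $X_i$. Let $\hat L_h$ be the operator on $\hat M$ whose weight is $\hat p_h$ truncated to $[1/(2A),2A]$. The estimator $\hat\theta_h$ consists of the Green operators of $\hat L_h$ and the numbers
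$$\hat\lambda_{k,h}=\begin{cases}\lambda_k(\hat L_h),&k\le N_h,\\ \lambda_{N_h}(\hat L_h)\,(k/N_h)^{2/d},&k>N_h,\end{cases}\qquad N_h=\lceil V(h)^{-d}\rceil .$$

Following [LM16, CGM16], for $0<a\le b$ we select
$$\hat h=\arg\min_{h\in\mathcal H}\{B(h)+bV(h)\},\qquad B(h)=\max_{h'\le h,\ h'\in\mathcal H}\big[\ell(\hat\theta_{h'},\hat\theta_h)-aV(h')\big]_+ .$$
This rule involves only $\hat M$ and the sample.

With high probability, $\Phi=\pi_{\hat M}|_M$ is a diffeomorphism onto $\hat M$ (Proposition 4.2). To compare $\hat\theta_h$ with $\theta_p$, we then identify $L^2(\hat M)$ with $L^2(M)$ by the unitary map $f\mapsto(\operatorname{Jac}\Phi)^{1/2}f\circ\Phi$.

### 2.2 Variance of the estimated spectrum

The next proposition is the main estimate of the paper. All its operators act on $M$.

**Proposition 2.1.** *With probability at least $1-1/(2n)$, for all $h\in\mathcal H$,*
$$\max_{1\le k\le N_h}\Big|\log\frac{\lambda_k(\hat p_h)}{\lambda_k(p_h)}\Big|+\sup_z\|G_{\hat p_h}(z)-G_{p_h}(z)\|\le CV(h).$$

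It is proved in Sections A.1 to A.4.

## 3 Results

The approximation term is $D(h)=\max_{h'\le h,\ h'\in\mathcal H}\ell(\theta_{p_{h'}},\theta_p)$.

**Theorem 3.1.** *There is a constant $C_0$ such that, if $2C_0\le a\le b$, then for every $P\in\mathcal P_2$, with probability at least $1-1/n$,*
$$\ell(\hat\theta_{\hat h},\theta_p)\le\min_{h\in\mathcal H}\{5D(h)+3bV(h)\}.$$

**Proposition 3.2.** *If $P\in\mathcal P_s$, then $D(h)\le Ch^s$.*

Let $\psi_n(s)=(\log n/n)^{s/(2s+d-1)}$. Balancing the two terms gives the following rate.

**Theorem 3.3.** *Take $\ell=\ell_{\rm sp}+\ell_{\rm op}$ and $2C_0\le a\le b$. For every $s\in[2,\bar s]$ and $P\in\mathcal P_s$, with probability at least $1-1/n$,*
$$\sup_{k\ge1}\Big|\log\frac{\hat\lambda_{k,\hat h}}{\lambda_k(p)}\Big|+\ell_{\rm op}(\hat\theta_{\hat h},\theta_p)\le Cb\,\psi_n(s).$$
*Moreover $\mathbb E\,\ell_{\rm sp}(\hat\theta_{\hat h},\theta_p)\le Cb\,\psi_n(s)$.*

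No estimator does better, even if it knows $M$ and $s$.

**Theorem 3.4.** *Let $\alpha\ne\beta$ and $s\in[2,\bar s]$. Let $M\subset\mathbb R^m$ be any smooth closed connected $d$-dimensional submanifold, and let $A$ and $n$ be large enough in terms of $M$. The suprema below are over the $P\in\mathcal P_s$ supported on $M$, and $c>0$ may depend on $M$.*

*(i) Every estimator $\tilde\theta$ satisfies $\ \sup_P\mathbb P[\ell_{\rm op}(\tilde\theta,\theta_p)\ge c\,\psi_n(s)]\ge1/3$.*

*(ii) If $M$ is the unit sphere, there is an index $k\asymp(n/\log n)^{2d/(2s+d-1)}$ such that every estimator $\tilde\lambda$ satisfies*
$$\sup_P\mathbb P\big[|\log(\tilde\lambda/\lambda_k(p))|\ge c\,\psi_n(s)\big]\ge1/3 .$$

Hence, for $\alpha\neq\beta$ and $A$ large, $\psi_n(s)$ is the minimax rate over $\mathcal P_s$ for both losses, and adapting to $s$ costs only a constant. By (ii), a single eigenvalue can be as hard to estimate as the whole spectrum. Its index is $o(n)$ when $s\ge(d+1)/2$, which always holds for surfaces.

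## 4 Outline of the proof of Theorem 3.1

For $z=(t+i)^2$, put $\lambda=t^2$ and $\omega=\lfloor|t|\rfloor+1$. Factoring $\lambda_j-z=(\sqrt{\lambda_j}-t-i)(\sqrt{\lambda_j}+t+i)$ gives
$$|\lambda_j-z|\asymp|\lambda_j-\lambda|+\omega,\qquad\text{and so}\qquad \omega\|G(z)f\|_{L^2}+\|\nabla G(z)f\|_{L^2}\le C\|f\|_{L^2}.\tag{1}$$
This holds for any pair of forms comparable to $\int|\nabla u|^2$ and $\int u^2$.

**Lemma 4.1.** *Let $1/(2A)\le q\le2A$ and $\eta\le1$. If the quadratic forms $\mathcal E',\mathcal N'$ are within a factor $e^{\pm\eta}$ of $\mathcal E_q,\mathcal N_q$, then their eigenvalues and Green operators satisfy $\ell(\theta',\theta_q)\le C\eta$.*

*Proof.* For $\ell_{\rm sp}$ this is the min-max principle. For $\ell_{\rm op}$, let $T=\mathcal E'-\mathcal E_q-z(\mathcal N'-\mathcal N_q)$. Then $\int g\,(G'-G_q)f=-T(G'f,G_qg)$, and (1) bounds this by $C\eta\|f\|_{L^2}\|g\|_{L^2}$. ∎

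Proposition 3.2 follows from this lemma and the bound $\|p_h-p\|_\infty\le Ch^s$ of Lemma A.1. We need two more facts.

**Proposition 4.2.** *With probability at least $1-n^{-2}$, $\Phi$ is a diffeomorphism from $M$ onto $\hat M$ and $\|\Phi-\mathrm{id}\|_{C^1(M)}\le1/n$.*

**Proposition 4.3.** *Let $M\in\mathcal M$, $p\ge1/A$ and $\|p\|_{C^2}\le A$. There is $c_p\in[c,C]$ such that $|\log(\lambda_k(p)/(c_pk^{2/d}))|\le Ck^{-1/d}$ for all $k\ge1$.*

The latter is Weyl's law with its sharp remainder, which is known for coefficients of this regularity [Zie99]. We prove it because we need a constant that is uniform over the model. By the min-max principle it implies
$$\lambda_k(q)\asymp k^{2/d}\quad\text{whenever } M\in\mathcal M\text{ and }1/(2A)\le q\le2A.\tag{2}$$

We now work on the intersection of the events of Propositions 2.1 and 4.2 and of Lemma A.1, for all $h\in\mathcal H$. It has probability at least $1-1/n$. On it,
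$$|\hat p_h\circ\Phi-\hat p_h|\le C/(nh)\le CV(h).$$
So the forms of $\hat L_h$, pulled back to $M$, are within a factor $e^{\pm CV(h)}$ of $\mathcal E_{\hat p_h},\mathcal N_{\hat p_h}$. The Jacobian in the identification is $1+O(1/n)$. By Proposition 4.3, the error at an index $k>N_h$ exceeds the error at $N_h$ by at most $CN_h^{-1/d}\le CV(h)$. Lemma 4.1 and Proposition 2.1 therefore give
$$\ell(\hat\theta_h,\theta_p)\le D(h)+C_0V(h)\quad\text{for all }h\in\mathcal H.\tag{3}$$

For $h'\le h$, (3) gives $\ell(\hat\theta_{h'},\hat\theta_h)\le2D(h)+2C_0V(h')$. Thus $B(h)\le2D(h)$. By the definitions of $B$ and $\hat h$,
$$\ell(\hat\theta_{\hat h},\hat\theta_h)\le B(h\vee\hat h)+aV(h\wedge\hat h)\le2\{B(h)+bV(h)\}.$$
Adding (3) proves Theorem 3.1.

Taking $h\asymp(\log n/n)^{1/(2s+d-1)}$ proves the first part of Theorem 3.3. The bound in expectation follows because, by (2), $\ell_{\rm sp}(\hat\theta_h,\theta_p)\le C$ for every sample.

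## 5 The least favourable densities

### 5.1 Reduction to a testing problem

Let $w=(\log n/n)^{1/(2s+d-1)}$, $\epsilon=c_0w^s$ and $N=\lfloor w^{-1/2}\rfloor$, where $c_0$ is a small constant. Let $p_0$ be the uniform density on $M$. We will construct uniformly bounded functions $\phi_1,\dots,\phi_N$ with
$$\int\phi_j=0,\quad\|\phi_j\|_{C^s}\le Cw^{-s},\quad\int\phi_j^2\le Cw^{d-1},\quad\int|\phi_i\phi_j|\le Cw^{d-1/2}\ \ (i\ne j).\tag{4}$$
The densities $p_j=p_0(1+\epsilon\phi_j)$ then belong to the model.

Since $n\epsilon^2w^{d-1}=c_0^2\log n$, the mixture $\bar P=N^{-1}\sum_jP_j^{\otimes n}$ satisfies
$$1+\chi^2(\bar P,P_0^{\otimes n})=\frac1{N^2}\sum_{i,j}\Big(1+\epsilon^2\int\phi_i\phi_j\,dP_0\Big)^n\le\frac{n^{Cc_0^2}}N+e^{C\sqrt w\log n}.$$
For small $c_0$ this tends to $1$, so the total variation distance tends to $0$.

Suppose that every $\theta_{p_j}$ is at distance at least $2c\epsilon$ from $\theta_{p_0}$. The event that an estimator is at distance less than $c\epsilon$ from $\theta_{p_0}$ has the same probability under $P_0^{\otimes n}$ and $\bar P$, up to $o(1)$. Hence, under one of the $N+1$ distributions, the error is at least $c\epsilon$ with probability at least $1/2-o(1)$. It remains to construct the $\phi_j$ and prove this separation. Part (i) of Theorem 3.4 is treated in Section A.7.

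### 5.2 Illustration on the sphere

We prove Theorem 3.4(ii). The construction exploits the classical sensitivity of the spectrum of the sphere to averages over great circles [Wei77].

Let $\Pi_j\subset\mathbb R^{d+1}$ be the plane spanned by $e_1$ and $\cos(j\sqrt w)e_2+\sin(j\sqrt w)e_3$. Let $y\in\mathbb R^{d-1}$ be the component of $x$ orthogonal to $\Pi_j$. Under $P_0$, $y$ is uniform on the unit ball.

Take a smooth, radial, compactly supported $\varphi$ on $\mathbb R^{d-1}$ with $|\varphi|\le1$, $\int\varphi=0$, and $\varphi=-\operatorname{sign}(\beta-\alpha)$ on the unit ball. Put $\phi_j(x)=\varphi(y/w)$. Each $\phi_j$ lives on a tube of width $Cw$ around a great circle, and two such circles meet at an angle of at least $\sqrt w$. So (4) holds.

Let $(x_1,x_2)$ be coordinates on $\Pi_j$, let $l=\lceil C_1/w^2\rceil$, and let $u=\operatorname{Re}(x_1+ix_2)^l$. This is a spherical harmonic of degree $l$. The averages of $u^2$ and $|\nabla u|^2$ over the rotations of $\Pi_j$ are proportional to
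$$(1-|y|^2)^l\qquad\text{and}\qquad(1+|y|^2)(1-|y|^2)^{l-1}.$$
By taking $C_1$ large, we make the fraction of their mass outside $\{|y|\le w\}$ as small as we wish. Replacing $p_0$ by $p_j$ then multiplies the Rayleigh quotient of $u$ by at most $1-|\beta-\alpha|\epsilon/2$.

Let $E$ be the span of the harmonics of degree less than $l$, and let $k=\dim E\asymp l^d$. The eigenvalue of $u$ for $p_0$ is $\lambda_k(p_0)$. On $E$, the Rayleigh quotient for $p_j$ is at most $(1+C\epsilon)(1-1/l)\lambda_k(p_0)$. Since $s\ge2$, we have $\epsilon l\le2c_0C_1$. For small $c_0$, this quotient is therefore also at most $(1-|\beta-\alpha|\epsilon/2)\lambda_k(p_0)$.

Finally, $p_j$ is invariant under the rotations of $\Pi_j$. For these rotations $u$ has frequency $l$, while $E$ contains only smaller frequencies. So $u$ is orthogonal to $E$ for both $\mathcal E_{p_j}$ and $\mathcal N_{p_j}$. The min-max principle on $E\oplus\mathbb Ru$ gives
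$$\lambda_k(p_j)\le(1-|\beta-\alpha|\epsilon/2)\,\lambda_k(p_0),$$
which is the required separation. ∎

## 6 Discussion

The bandwidth that suits the spectrum, $(\log n/n)^{1/(2s+d-1)}$, is polynomially smaller than the one that suits the density. This is why the selection rule compares spectra.

The results are statistical, and we make no computational claim. The estimator is a differential operator on a reconstructed manifold, not an $n\times n$ graph Laplacian, and our rule for $\hat M$ is not an efficient algorithm. Any reconstruction in $\mathcal M$ that satisfies Proposition 4.2 may replace it. As in [CGM16], the theoretical penalty depends on the bounds of the model. Taking $a=b\to\infty$ slowly avoids evaluating $C_0$, at the cost of the factor $b$.

Three questions remain open. For $\alpha=\beta$ the density leaves the principal symbol, and we have no matching lower bound. We do not know the rate for $s<2$. Finally, the lower bound for the eigenvalues alone uses the sphere, and some other fixed manifolds may allow a faster rate for that loss.

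## Appendix: the geometric constants

Write $\mathcal B(x,r)=\{y\in M:|y-x|\le r\}$ and $\Delta=\operatorname{div}\nabla$. The following standard facts hold uniformly over $\mathcal M$; see [AL19, Pet16].

- We have $\mu(\mathcal B(x,r))\asymp r^d$ for $r\le1$. Geodesic and Euclidean distances are comparable, and the diameter is bounded.
- The maps $v\mapsto\pi_M(x+v)$, for $v\in T_xM$ with $|v|\le c$, are bi-Lipschitz charts with bounded derivatives up to order $\bar r$. In particular, the curvature and the constants in local Sobolev and elliptic estimates are bounded.
- The first nonzero eigenvalue of $-\Delta$ is at least $c$.

## Appendix: Proofs

Fix $h\in\mathcal H$ and write
$$V=V(h),\qquad\sigma^2=\frac1{nh^{d-1}},\qquad\xi=\hat p_h-p_h,\qquad\Gamma=\sup_{y\in M}\frac{\#\{i:|X_i-y|\le2h\}}{nh^d},\qquad j_n=\lceil\log n\rceil .$$
The first lemma collects standard facts about kernel estimators; compare [BH21].

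**Lemma A.1.** *If $P\in\mathcal P_s$, then $\|p_h-p\|_\infty\le Ch^s$ and $\|\nabla p_h\|_\infty\le C$ on $M$, and $\mathbb E\Gamma^{j_n}\le C^{j_n}$. With probability at least $1-n^{-2}$,*
$$\Gamma\le C\qquad\text{and}\qquad\|\xi\|_\infty^2\le CV^2/h\le CV.\tag{5}$$

*Proof.* For $y\in M$ and a unit vector $\vartheta\in T_yM$,
$$|\pi_M(y+\rho\vartheta)-y|=\rho\,\Big|\int_0^1d\pi_M(y+\tau\rho\vartheta)\vartheta\,d\tau\Big|.$$
The last factor equals $1$ at $\rho=0$ and has bounded derivatives up to order $\bar r-1$ near $0$. So $t=|x-y|$ can serve as the radial coordinate near $y$. We get $x=x(t,\vartheta)$ and $d\mu=\jmath(t,\vartheta)t^{d-1}dt\,d\vartheta$, where $\jmath(0,\vartheta)=1$ and $x,\jmath$ have $\bar s$ bounded derivatives in $t$.

Expand $t\mapsto p(x)\jmath$ at $0$, with remainder $O(t^s)$. The moments of $K$ cancel every nonconstant term, which bounds the bias. In particular $p_h-p=O(h^2)$, while its second derivatives are $O(h^{-2})$. Taylor's formula at step $h^2$ then bounds its gradient.

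Cover $M$ by $Ch^{-d}\le Cn$ balls of radius $h$. Bernstein's inequality for the counts in the concentric balls of radius $3h$ gives $\mathbb P[\Gamma>C+t]\le Cne^{-ctnh^d}$. As $nh^d\ge\log n$, both claims on $\Gamma$ follow. The bound on $\xi$ follows from Bernstein's inequality on an $n^{-2}$-net, since $\xi$ is $Cn$-Lipschitz. ∎

In Sections A.1 to A.4 we put $q=p_h$ and $L=L_q$. By Lemma A.1, $q$ is bounded above and below and is uniformly Lipschitz. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm given by $\mathcal N_q$. For an integer $\omega\ge1$, for $1\le J\le\omega$ and for $u\in H^2(M)$, define
$$e(u)=|u|^2+\frac{|\nabla u|^2}{\omega^2},\qquad\|u\|_{(J)}^2=\|u\|^2+\frac{\|(L-\omega^2)u\|^2}{(J\omega)^2}.$$
This norm is adapted to functions whose frequencies are $\omega+O(J)$.

### A.1 Non-concentration on balls

The next lemma extends the ball estimate of [Sog16] to Lipschitz weights and to all radii. The proof uses a Morawetz multiplier, as in [PV99].

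**Lemma A.2.** *For all $x\in M$ and $r>0$, $\ \int_{\mathcal B(x,r)}e(u)\le C\min(1,Jr)\,\|u\|_{(J)}^2$.*

*Proof.* Let $u$ be real with $\|u\|_{(J)}=1$. Then $\langle Lu,u\rangle\le\omega^2+J\omega$, so $\int_Me(u)\le C$. With $\nu=q^{\alpha-\beta}$,
$$\Delta u+\omega^2\nu u=f:=-\nu(L-\omega^2)u-\beta\nabla\log q\cdot\nabla u,\qquad\|f\|\le CJ\omega .$$
For smooth $\zeta$ and $\phi$, multiply this equation by $\zeta u$ and by $\nabla\phi\cdot\nabla u$, and integrate by parts:
$$I(\zeta):=\int\zeta\,(|\nabla u|^2-\omega^2\nu u^2)=-\int\zeta fu-\int u\,\nabla\zeta\cdot\nabla u,\tag{6}$$
$$\int\operatorname{Hess}\phi\,(\nabla u,\nabla u)=\frac12I(\Delta\phi)-\frac{\omega^2}2\int u^2\,\nabla\nu\cdot\nabla\phi-\int f\,\nabla\phi\cdot\nabla u.\tag{7}$$

Let $r_1=C_2/\omega$, with $C_2\ge1$ to be chosen, and let $\Sigma=\sup_{r\ge r_1}r^{-1}\int_{\mathcal B(x,r)}e(u)<\infty$. For $r\ge r_1$ take
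$$\phi(y)=(r^2+|y-x|^2)^{1/2},\qquad\psi=r^2/\phi^3 .$$
The Euclidean Hessian of $\phi$ is at least $\psi$, and $|\nabla\phi|\le1$. Hence $\operatorname{Hess}\phi\ge\psi-C$ on $M$.

For $\zeta\in\{\psi,\Delta\phi\}$ we have $|\zeta|\le C\omega$ and $|\nabla\zeta|\le C(1+\phi^{-2})$. Summing over dyadic annuli gives $\int\phi^{-2}e(u)\le C\Sigma/r$. Since $|u||\nabla u|\le\omega e(u)$, (6) yields
$$|I(\zeta)|\le C\omega^2(J+\Sigma/C_2),$$
where $C$ does not depend on $C_2$. By (7), the same bound holds for $\int\psi|\nabla u|^2$. Using $I(\psi)$, it then holds for $\omega^2\int\psi u^2$. As $\psi\ge1/(3r)$ on $\mathcal B(x,r)$, we obtain $\Sigma\le C(J+\Sigma/C_2)$. Choosing $C_2$ large gives $\Sigma\le CJ$.

This proves the lemma for $r\ge r_1$. By monotonicity it also holds for $r\ge r_2:=c/\omega$, where $c$ is small enough that $\mathcal B(x,2r_2)$ lies in a chart.

For $r<r_2$, use Hölder's inequality and the embedding $H^1\subset L^{2d/(d-1)}$ at scale $r_2$, followed by the interior $H^2$ estimate:
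$$\int_{\mathcal B(x,r)}e(u)\le Cr\omega\int_{\mathcal B(x,r_2)}\Big(e(u)+\frac{|\nabla^2u|^2}{\omega^4}\Big)\le Cr\omega\int_{\mathcal B(x,2r_2)}\Big(e(u)+\frac{f^2}{\omega^4}\Big).$$
The right side is at most $Cr\omega(J/\omega+J^2/\omega^2)\le CJr$. ∎

### A.2 A blockwise matrix inequality

**Lemma A.3.** *Let $U_1,\dots,U_n:E\to F$ be linear maps between real Hilbert spaces, with $\dim E<\infty$. Partition the indices into blocks $Q$, and suppose that for every block*
$$\Big\|\sum_{i\in Q}U_i^*U_i\Big\|\le\kappa,\qquad\Big\|\sum_{i\in Q}U_iU_i^*\Big\|\le\kappa .$$
*Let $S_Q=\sum_{i\in Q}g_iU_i$, with independent standard Gaussians $g_i$. Then for $t>0$,*
$$\mathbb P\Big[\Big\|\sum_QS_Q^*S_Q\Big\|>2\Big\|\sum_{i=1}^nU_i^*U_i\Big\|+4\kappa t\Big]\le e^{-t}\dim E .$$

*Proof.* Put $R_Q=\sum_{i\in Q}U_i^*U_i$. By Wick's formula, $\mathbb E\langle u,(S_Q^*S_Q)^ju\rangle$ is a sum over the $(2j-1)!!$ pairings of the $2j$ factors. We bound each pairing by row and column norms, an idea from [Buc01].

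Read the factors from right to left, keeping one tensor factor $\mathbb R^Q$ for each pair that is open. Opening a pair applies $x\mapsto\sum_ie_i\otimes U_i^\sharp x$. Closing it applies $\sum_ie_i\otimes x_i\mapsto\sum_iU_i^\sharp x_i$. Here $U_i^\sharp$ is $U_i$ or $U_i^*$ according to the position, and the identity acts on the other tensor factors. Each of these maps has norm at most $\sqrt\kappa$. The first map and the adjoint of the last both send $u$ to a vector of squared norm $\langle u,R_Qu\rangle$. Therefore
$$\mathbb E(S_Q^*S_Q)^j\preceq(2j-1)!!\,\kappa^{j-1}R_Q\preceq j!\,(2\kappa)^{j-1}R_Q .$$

With $\tau=1/(4\kappa)$, this gives $\mathbb Ee^{\tau S_Q^*S_Q}\preceq I+2\tau R_Q$, so $\log\mathbb Ee^{\tau S_Q^*S_Q}\preceq2\tau R_Q$. We conclude by [Tro12, Theorem 3.6], which states that independent symmetric random matrices $Y_Q$ satisfy
$$\mathbb P\Big[\lambda_{\max}\Big(\sum_QY_Q\Big)\ge x\Big]\le e^{-\tau x}\operatorname{tr}\exp\Big(\sum_Q\log\mathbb Ee^{\tau Y_Q}\Big).\qquad∎$$

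### A.3 The noise between two frequency windows

Let $\Theta(u,v)$ be either $q^{\alpha-1}uv$ or $\omega^{-2}q^{\beta-1}\nabla u\cdot\nabla v$. In both cases $|\Theta(u,v)|\le C\sqrt{e(u)e(v)}$. Put $W(u,v)=\int\xi\,\Theta(u,v)\,d\mu$.

**Lemma A.4.** *With probability at least $1-2n^{-2}$, (5) holds together with the following bound. For both choices of $\Theta$, all integers $\omega\le n$, all powers of two $1\le J\le J'\le\min(\omega,1/h)$, and all $u,v\in H^2(M)$,*
$$|W(u,v)|\le C\sigma\sqrt{J'+J\log n}\ \|u\|_{(J)}\|v\|_{(J')}.$$

The logarithm multiplies only the smaller of the two widths. This is what makes the final rate exact.

*Proof.* Fix $\Theta,\omega,J,J'$. Let $E$ be the span of the eigenfunctions of $L$ with eigenvalue at most $n^4$, normed by $\|\cdot\|_{(J)}$. By (2), $\dim E\le Cn^{2d}$. The component $u^\perp$ of $u$ orthogonal to $E$ satisfies
$$\int e(u^\perp)\le CJ^2n^{-4}\|u\|_{(J)}^2\le Cn^{-2}\|u\|_{(J)}^2 .$$
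Under (5), its contribution is within the claimed bound. We may therefore take $u\in E$. Let $F$ be $H^2(M)$ with the norm $\|\cdot\|_{(J')}$.

Define $U_i:E\to F$ by
$$\langle U_iu,v\rangle_F=\frac1n\int K_h(\cdot-X_i)\,\Theta(u,v)\,d\mu .$$
Then $W$ is the form of $\sum_i(U_i-\mathbb EU_i)$. By Gaussian symmetrization, the $L^{2j_n}(\mathbb P)$ norm of its operator norm is at most $\sqrt{2\pi}$ times that of $\|\sum_ig_iU_i\|$. We bound the latter conditionally on the sample.

*Localization.* Choose a maximal $1/J'$-separated set $\{x_Q\}\subset M$. Assign each $i$ to a block $Q$ with $|X_i-x_Q|\le1/J'$. Let $\chi_Q$ be a cutoff equal to $1$ on $\mathcal B(x_Q,2/J')$ and supported in $\mathcal B(x_Q,3/J')$, with first and second derivatives $O(J')$ and $O(J'^2)$.

These supports have bounded overlap. On them $|L(\chi_Qv)-\chi_QLv|\le CJ'\omega\sqrt{e(v)}$, because $J'\le\omega$. Hence $\sum_Q\|\chi_Qv\|_F^2\le C\|v\|_F^2$. Since $h\le1/J'$, we have $\langle U_iu,v\rangle_F=\langle U_iu,\chi_Qv\rangle_F$ for $i\in Q$. By the Cauchy-Schwarz inequality,
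$$\Big\|\sum_ig_iU_i\Big\|^2\le C\,\Big\|\sum_QS_Q^*S_Q\Big\|.\tag{8}$$

*Variances.* Let $t_i(u)=\int|K_h(\cdot-X_i)|\,e(u)$. Lemma A.2 gives $t_i(u)\le CJh^{1-d}\|u\|_E^2$ and $t_i(v)\le CJ'h^{1-d}\|v\|_F^2$. Since $|\langle U_iu,v\rangle_F|\le Cn^{-1}\sqrt{t_i(u)t_i(v)}$,
$$\|U_iu\|_F^2\le C\sigma^2J'\,\frac{t_i(u)}n,\qquad\|U_i^*v\|_E^2\le C\sigma^2J\,\frac{t_i(v)}n .$$
For any function $u$ we have $n^{-1}\sum_it_i(u)\le C\Gamma\int_Me(u)$. Within one block, Lemma A.2 gives more:
$$\frac1n\sum_{i\in Q}t_i(u)\le C\Gamma\int_{\mathcal B(x_Q,2/J')}e(u)\le C\Gamma\frac J{J'}\|u\|_E^2 .$$
So Lemma A.3 applies with $\kappa=C\Gamma\sigma^2J$, and $\|\sum_iU_i^*U_i\|\le C\Gamma\sigma^2J'$.

Integrating its tail bound and using (8) and Lemma A.1, we get
$$\mathbb E\Big\|\sum_ig_iU_i\Big\|^{2j_n}\le\big(C\sigma^2(J'+J\log n)\big)^{j_n}.$$
With a larger constant, Markov's inequality gives the claim outside an event of probability $n^{-4}$. There are $O(n\log^2n)$ choices of $(\Theta,\omega,J,J')$, so a union bound finishes the proof. ∎

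### A.4 Proof of Proposition 2.1

We work on the event of Lemma A.4. Since $|\mathcal H|\le\log n$, a union bound over $h$ gives the stated probability.

**Step 1: a relative form bound.** Let $\lambda\ge0$ and $\omega=\lfloor\sqrt\lambda\rfloor+1$. Assume that $\omega V\le C_3$. By (2), we can fix $C_3$ so that this holds for $\lambda=\lambda_k(q)$ whenever $k\le N_h$. Note that $\omega\le n$ and $|\omega^2-\lambda|\le2\omega$. For $u\in H^1(M)$, put
$$Z_0(u)^2=\omega^{-1}\langle|L-\lambda|u,u\rangle,\qquad Z(u)^2=\|u\|^2+Z_0(u)^2 .$$
Then $\int e(u)\le C(\|u\|^2+Z_0^2/\omega)$.

Let $J_*$ be the largest power of two not exceeding $\min(\omega,1/h)$. Let $u^1$ be the spectral component of $u$ with $|L-\lambda|\le\omega$. For $J=2,4,\dots,J_*$, let $u^J$ be the component with $J\omega/2<|L-\lambda|\le J\omega$. Put $u'=\sum_Ju^J$ and $u''=u-u'$.

We have $\|u^J\|_{(J)}\le C\|u^J\|$ and $\sum_JJ\|u^J\|^2\le2Z^2$. There are $O(\log n)$ values of $J$, so the Cauchy-Schwarz and Hölder inequalities give
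$$\sum_J\sqrt J\,\|u^J\|\le C\sqrt{\log n}\,Z,\qquad Y:=\sum_JJ^{1/4}\|u^J\|\le C\Big(\sum_JJ^{3/4}\|u^J\|^2\Big)^{1/2}\le CZ^{3/4}\|u\|^{1/4}.$$
Recall that $V=\sigma\sqrt{\log n}$, and that $\sqrt J\le(JJ')^{1/4}$ for $J\le J'$. Lemma A.4 gives
$$|W(u',u')|\le C\sum_{J\le J'}\big(\sigma\sqrt{J'}+V\sqrt J\big)\|u^J\|\|u^{J'}\|\le CV(YZ+Y^2)\le CVZ^{7/4}\|u\|^{1/4}.$$

For the remaining part we use the sup norm of $\xi$. We have $\int e(u'')\le CZ_0^2/J_*$. By (5), $V\le h$ and $\omega V\le C_3$,
$$\|\xi\|_\infty^2/J_*\le C\,(V^2/h)\max(1/\omega,h)\le CV/\omega .$$
Hence
$$|W(u,u)-W(u',u')|=|W(u'',u+u')|\le C\sqrt{V/\omega}\;Z_0\big(\|u\|+Z_0/\sqrt\omega\big).$$

For a complex number $\zeta$ with $|\zeta|\le2\omega^2$, let
$$T=\mathcal E_{\hat p_h}-\mathcal E_q-\zeta(\mathcal N_{\hat p_h}-\mathcal N_q).$$
Expand the powers of $q+\xi$ to first order. The linear part of $T$ is a combination of the two forms $W$ with coefficients $O(\omega^2)$. By (5), the remainder is at most $CV\omega^2\int\sqrt{e(u)e(v)}$. Thus
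$$|T(u,u)|\le C\big(V\omega^2Z^{7/4}\|u\|^{1/4}+\omega\sqrt{V\omega}\,Z_0\|u\|+\omega\sqrt V\,Z_0^2\big).\tag{9}$$

Since $\omega V\le C_3$ and $V\le1/\log n$, Young's inequality turns (9) into
$$|T(u,u)|\le\tfrac12\langle|L-\lambda|u,u\rangle+CV\omega^2\|u\|^2.\tag{10}$$
We also have
$$|T(u,v)|\le C\omega\sqrt{V\omega}\,Z(u)Z(v),\qquad|T(u,v)|\le CV\omega^2\|u\|_{(1)}\|v\|_{(1)}.\tag{11}$$
The first bound follows from (9) by polarization. The second is Lemma A.4 with $J=J'=1$, together with the bound on the remainder. Both extend to complex functions with a larger constant.

**Step 2: the eigenvalues.** Take $\zeta=\lambda=\lambda_k(q)$ with $1\le k\le N_h$. By (2), $\omega^2\le C\lambda$. We have
$$(\mathcal E_{\hat p_h}-\lambda\mathcal N_{\hat p_h})(u,u)=\langle(L-\lambda)u,u\rangle+T(u,u).$$
On the span of $u_0,\dots,u_k$, the first term equals $-\langle|L-\lambda|u,u\rangle$. By (10), the sum is then at most $CV\lambda\,\mathcal N_{\hat p_h}(u,u)$.

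On the orthogonal complement of $u_0,\dots,u_{k-1}$, the first term equals $+\langle|L-\lambda|u,u\rangle$. The sum is then at least $-CV\lambda\,\mathcal N_{\hat p_h}(u,u)$.

The min-max and max-min principles give $|\lambda_k(\hat p_h)-\lambda|\le CV\lambda$.

**Step 3: the Green operators.** Take $\zeta=z=(t+i)^2$ and $\lambda=t^2$. Let $c_1\le C_3$ be a small constant. If $\omega V>c_1$, then by (1) both Green operators have norm at most $C/\omega\le CV$.

Assume now that $\omega V\le c_1$. Let $f,g$ be unit vectors of $L^2(\mu)$, and put
$$u=G_q(z)f,\qquad v=G_q(z)g,\qquad y=G_{\hat p_h}(z)f-u .$$
By (1), $Z(u)$, $Z(v)$, $\|u\|_{(1)}$ and $\|v\|_{(1)}$ are all at most $C/\omega$. For every $\varphi\in H^1(M)$,
$$(\mathcal E_q-z\mathcal N_q)(y,\varphi)=-T(u+y,\varphi).\tag{12}$$

Write $y=\sum_jy_ju_j$ and take $\varphi=\sum_j\bar y_j\frac{|\lambda_j-z|}{\lambda_j-z}u_j$. Then $Z(\varphi)=Z(y)$, and by (1) the left side of (12) is at least $c\,\omega Z(y)^2$. So (11) gives $Z(y)\le C\sqrt{V\omega}\,(Z(u)+Z(y))$. For small $c_1$ this implies $Z(y)\le C\sqrt{V/\omega}$.

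Now take $\varphi=v$ in (12). Using both bounds in (11),
$$\Big|\int gy\,d\mu\Big|\le|T(u,v)|+|T(y,v)|\le CV+C\omega\sqrt{V\omega}\cdot\sqrt{V/\omega}\cdot\omega^{-1}\le CV.\qquad∎$$

### A.5 Proof of Proposition 4.2

By a covering argument, the sample is $\rho$-dense in $M$ with probability at least $1-n^{-2}$, where $\rho=C(\log n/n)^{1/d}$. On this event $M$ lies in the $1/A$-neighborhood of $\hat M$. So $F=\Phi-\mathrm{id}$ has bounded derivatives up to order $\bar r$, and $|F(X_i)|\le\rho^{\bar r}$ for all $i$.

We use the usual argument for functions with scattered zeros [NWW05]. In the chart at $x\in M$, let $R$ be the Taylor polynomial of $F$ of degree $\bar r-1$. Consider the ball of radius $C_4\rho$. At its sample points, $R=O(\rho^{\bar r})$. On this ball, Markov's inequality for polynomials gives $\sup|\nabla R|\le C\sup|R|/(C_4\rho)$. For large $C_4$, $\sup|R|$ is therefore at most twice the maximum of $|R|$ over those sample points. It follows that $|F(x)|+|dF(x)|\le C\rho^{\bar r-1}\le1/n$.

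Thus $\Phi$ is a local diffeomorphism. Its image is open and closed in $\hat M$, so it is onto. If $\Phi(x)=\Phi(y)$, then $|x-y|=|F(x)-F(y)|\le C|x-y|/n$, so $x=y$. ∎

### A.6 Proof of Proposition 4.3

By mollification and the min-max principle, we may assume that $p$ is smooth. Let $g$ be the metric of $M$ and $\tilde g=p^{\alpha-\beta}g$. Write $p^\alpha d\mu=\varrho^2d\mathrm{vol}_{\tilde g}$, where $\varrho$ is a power of $p$. Multiplication by $\varrho$ conjugates $L_p$ to $-\Delta_{\tilde g}+\Delta_{\tilde g}\varrho/\varrho$, and the last term is bounded. Also $\lambda_1(p)\ge c$.

It therefore suffices to show that the counting function of $-\Delta_{\tilde g}$ satisfies, with a uniform remainder,
$$\mathsf N(\Lambda)=c_d\operatorname{vol}(\tilde g)\Lambda^{d/2}+O(\Lambda^{(d-1)/2}),\qquad\Lambda\ge1.\tag{13}$$

The metric $\tilde g$ has bounded sectional curvature, bounded diameter and volume at least $c$. By Cheeger's lemma [Pet16], its injectivity radius is at least $c$. Let $\Lambda$ be large and put $\delta=\Lambda^{-1/2}$. We work in the metric $\Lambda\tilde g$, whose nonnegative Laplacian we call $H$.

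Let $r$ be the distance to a point $x$. For $r\le c/\delta$, the comparison theorems give $|\Delta r-(d-1)/r|\le C\delta^2r$, and the volume density in normal coordinates is $1+O(\delta^2r^2)$. Fix a cutoff $\chi$ supported in $[0,c)$ and equal to $1$ near $0$. For a radial Schwartz function $F$ on $\mathbb R^d$, put $F_x=\chi(\delta r)F(r)$. Then
$$|HF_x-(-\Delta F)_x|\le C\delta^2(|F|+r|\nabla F|)\,\mathbf 1_{r\le c/\delta}.\tag{14}$$

Let $\gamma^t$ be the Euclidean heat kernel and $\gamma=\gamma^1$. Let $\nu_x$ be the spectral measure of $\gamma_x$ for $H$. The spectral measure of $\gamma$ on $\mathbb R^d$ is $d\nu=e^{-2\tau}d(c_d\tau^{d/2})$. Denote their Stieltjes transforms by $S_x$ and $S$, so that $S(z)=\int(\tau-z)^{-1}d\nu$.

*Comparison of the transforms.* Let $z\in\mathbb C$ with $\eta=\operatorname{dist}(z,\mathbb R_+)\in[\delta,2]$, and let $F=(-\Delta-z)^{-1}\gamma$ on $\mathbb R^d$. Since $d\ge2$, Plancherel's formula gives $\|F\|_2\le C\eta^{-1/2}$ and $\|r\nabla F\|_2\le C\eta^{-3/2}$. By (14), the residual $R=(H-z)F_x-\gamma_x$ has norm at most $C\delta^2\eta^{-3/2}$. Hence
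$$S_x(z)=\int\gamma_xF_x-\int RF_x+\int R\,(H-z)^{-1}R=S(z)+O(\delta^2/\eta^2).\tag{15}$$

*Comparison of the measures.* For $\tau\in[1,2]$, let $\mathcal C$ be the polygonal path through the points $\tau-i\delta,\ \tau-i,\ -1-i,\ -1+i,\ \tau+i,\ \tau+i\delta$. Pleijel's inequality [Ple63] states that every finite positive measure $\nu'$ on $\mathbb R_+$, with transform $S'$, satisfies
$$\Big|\nu'([0,\tau])-\frac1{2\pi i}\int_{\mathcal C}S'(z)\,dz\Big|\le C\delta\,|S'(\tau+i\delta)| .$$
The measure $\nu$ has a smooth density near $[1,2]$, so $S(\tau+i\delta)$ is bounded. By (15), so is $S_x(\tau+i\delta)$. The error in (15) integrates to $O(\delta)$ along $\mathcal C$. Therefore
$$\nu_x([0,\tau])=\nu([0,\tau])+O(\delta),\qquad1\le\tau\le2.\tag{16}$$

*Counting.* Let $(\tau_k,v_k)$ be the normalized eigenpairs of $H$, and let $f_k(t,x)=\int(\gamma^t)_xv_k$. By (14) and Schur's test, $\|\partial_tf_k+\tau_kf_k\|_2\le C\delta^2$. Also $f_k(0^+,\cdot)=v_k$. Thus $\|f_k(1,\cdot)\|_2^2=e^{-2\tau_k}+O(\delta^2)$. Integrating (16) in $x$ gives
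$$\sum_{\tau_k\le\tau}\big(e^{-2\tau_k}+O(\delta^2)\big)=\Lambda^{d/2}\operatorname{vol}(\tilde g)\big(\nu([0,\tau])+O(\delta)\big),\qquad1\le\tau\le2.$$
Taking $\tau=2$ shows that $\mathsf N(2\Lambda)\le C\Lambda^{d/2}$, so the error on the left can be absorbed on the right. Integrating $e^{2\tau}$ over $(1,2]$ against both sides, by parts, yields
$$\mathsf N(2\Lambda)-\mathsf N(\Lambda)=c_d\operatorname{vol}(\tilde g)\big((2\Lambda)^{d/2}-\Lambda^{d/2}\big)+O(\Lambda^{(d-1)/2}).$$
A dyadic sum gives (13). ∎

### A.7 Proof of Theorem 3.4(i)

We keep the notation of Section 5.1. Take geodesic polar coordinates $(r,\vartheta)$ around a point of $M$, and work in a fixed annulus inside the injectivity radius. Choose $N$ directions $\vartheta_j$ at mutual distance at least $c\sqrt w$.

Let $\chi_j$ be the product of a fixed bump function of $r$ and a bump function of width $w$ around $\vartheta_j$. Let $\phi_j$ be a slightly larger bump of the same kind, equal to $1$ near the support of $\chi_j$, minus the multiple of an adjacent disjoint bump that makes $\int\phi_j=0$. The $\phi_j$ have disjoint supports and satisfy (4).

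Let $\omega=w^{-2}$, and let $u$ be $e^{i\omega r}\chi_j$ normalized in $L^2(\mu)$. We have
$$(\Delta+\omega^2)(e^{i\omega r}\chi_j)=e^{i\omega r}\big(2i\omega\,\partial_r\chi_j+i\omega\chi_j\Delta r+\Delta\chi_j\big).$$
Since $|\Delta\chi_j|\le Cw^{-2}$, this gives $\|(\Delta+\omega^2)u\|_{L^2}\le C\omega$.

Take $z=(p_0^{(\beta-\alpha)/2}\omega+i)^2$, and write
$$H_j=G_{p_j}(z)^{-1}=-\operatorname{div}(p_j^\beta\nabla\,\cdot)-zp_j^\alpha,\qquad0\le j\le N.$$
Then $H_0u$ and $H_0\bar u$ have norm $O(\omega)$. For $j\ge1$, near the support of $u$,
$$H_j=(1+\epsilon)^\beta H_0+zp_0^\alpha\big((1+\epsilon)^\beta-(1+\epsilon)^\alpha\big).$$
Since $s\ge2$, we have $\epsilon\omega\le1$, and so $\|H_j\bar u\|_{L^2}\le C\omega$. Since $\alpha\ne\beta$, we also have $|\int\bar u\,(H_0-H_j)u|\ge c\epsilon\omega^2$.

Finally, by the symmetry of these operators,
$$\int(H_j\bar u)\,\big(G_{p_j}(z)-G_{p_0}(z)\big)H_0u\,d\mu=\int\bar u\,(H_0-H_j)u\,d\mu .$$
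It follows that $\|G_{p_j}(z)-G_{p_0}(z)\|\ge c\epsilon$, which is the separation required in Section 5.1. ∎
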